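\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,float,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\QAE}{\mathrm{QAE}}
\newcommand{\Compare}{\mathrm{Compare}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Simple Proof of the Quantum Speedup for Testing Similar Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question about $m$ unknown distributions is whether their means nearly agree. Gao, Xu, Zheng and Li showed that a quantum algorithm can tell collections with similar means from those that are $\epsilon$-far from this property, using $\tilde O(1/\epsilon)$ queries in the query model and hence $\tilde O(\sqrt m/\epsilon)$ in the sampling model. Their algorithm locates quantiles of the distributions, modifies the tails and estimates the resulting means. We give a short proof of both bounds in which each distribution is replaced by a single biased coin. The proof rests on one inequality: the distance from the property is at most four times the root mean square of a quantity that amplitude estimation measures directly on a random pair of coins. Amplitude estimation is the only result the proof imports. We also include short arguments for the accompanying lower bounds.
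\end{abstract}

\section{Introduction}

Many quantum speedups in statistics come from amplitude estimation~\cite{BHMT02}, which estimates a probability with quadratically fewer trials than sampling. It has led to faster algorithms for estimating means~\cite{Mon15,KO23} and for testing uniformity and closeness of distributions~\cite{CFMW10,BHH11,CKO25}.

These tasks involve one or two distributions. Levi, Ron and Rubinfeld~\cite{LRR13} introduced property testing for a whole \emph{collection} of distributions, and in~\cite{LRR14} they posed the following problem. A collection $\mathcal D=(D_1,\dots,D_m)$ of distributions on $\{0,\dots,n\}$ has \emph{$\gamma$-similar means} if no two of its means differ by more than $\gamma n$. It is \emph{$\epsilon$-far} from this property if
\[
\frac1m\sum_{i=1}^m\|D_i-D_i^*\|_1>\epsilon
\]
whenever $(D_1^*,\dots,D_m^*)$ has $\gamma$-similar means. A tester must accept in the first case and reject in the second, each with probability at least $2/3$. When the tester chooses which distribution to sample, the classical complexity is $\tilde\Theta(1/\epsilon^2)$~\cite{LRR14}. Throughout, a tilde suppresses factors polylogarithmic in $1/\epsilon$.

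The main theorem of Gao, Xu, Zheng and Li~\cite[Theorem 3.2]{GXZL26} is that $\tilde O(1/\epsilon)$ quantum queries suffice. The obstacle they face is that a small change of a mean can require a large change of the distribution. Following~\cite{LRR14}, they therefore work with the extreme means attainable within a given $\ell_1$ distance of $D_i$. This takes empirical quantiles, estimates of the atoms at those quantiles, a case analysis of two modified random variables, and the mean estimator of Kothari and O'Donnell~\cite{KO23}. Since the property itself involves nothing but the means, one may ask:
\begin{center}
\emph{Can the speedup be obtained from the means alone?}
\end{center}

We show that it can, and that all four of those ingredients can then be dropped. We use the access models of~\cite{GXZL26}. Write
\[
\ket{\Psi_i}=\sum_{k=0}^n\sqrt{D_i(k)}\ket{k}\ket{\varphi_{i,k}},
\]
where for each $i$ the states $\ket{\varphi_{i,k}}$ are orthonormal and otherwise arbitrary.

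\begin{definition}[Quantum query access]\label{def:A}
The oracle is a unitary $O_A$ with $O_A\ket i\ket{\vec0}=\ket i\ket{\Psi_i}$ for all $i\in[m]$.
\end{definition}

\begin{definition}[Quantum sampling access]\label{def:B}
The oracle is a unitary $O_B$ with $O_B\ket{\vec0}=m^{-1/2}\sum_{i=1}^m\ket i\ket{\Psi_i}$.
\end{definition}

A query is one use of the oracle or its inverse, possibly controlled. Table~\ref{tab} lists the bounds proved below.

\begin{table}[H]
\centering
\caption{Quantum Complexity of Testing Similar Means}\label{tab}
\smallskip
{\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\hline
&&Bound&Stated in \cite{GXZL26}&Proved here\\
\hline
Query model&Upper bound&$\tilde O(1/\epsilon)$&Theorem 3.2&Theorem~\ref{thm:main}\\
&Lower bound&$\Omega(1/\epsilon)$&Theorem 3.4&Theorem~\ref{thm:lowA}\\
Sampling model&Upper bound&$\tilde O(\sqrt m/\epsilon)$&Theorem 4.2&Theorem~\ref{thm:upB}\\
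&Lower bound&$\Omega(m^{1/3}+m^{1/4}/\epsilon)$&Theorem 4.4&Theorem~\ref{thm:lowB}\\
\hline
\end{tabular}}

\smallskip
\parbox{0.92\textwidth}{\footnotesize Note: The upper bounds hold for all $m,n\ge1$ and $\gamma,\epsilon\in(0,1)$. The lower bounds are stated with explicit parameter ranges. Some restriction is necessary, since no collection is $\epsilon$-far when $\epsilon\ge1-\gamma$.}
\end{table}

\noindent\textbf{Results in the quantum query access model.}
Our contribution is the proof of the $\tilde O(1/\epsilon)$ bound, which is complete by the end of Section~\ref{sec:upA}. Its new step is Lemma~\ref{lem:pair}, which bounds the distance from the property in terms of pairs of means. The tester is then one amplitude estimation inside another, repeated at $O(\log(1/\epsilon))$ precisions. Unlike the tester of~\cite{GXZL26}, it queries the index in superposition, as Definition~\ref{def:A} allows. Nesting of this kind is a familiar technique; see~\cite{Amb12} and, for collections of coins,~\cite{WYLC21}.

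\medskip
\noindent\textbf{Results in the quantum sampling access model.}
The $\tilde O(\sqrt m/\epsilon)$ bound follows by the oracle simulation of~\cite{GXZL26}, which we reprove. The lower bounds in both models use known methods and are independent of the main proof. We include them for completeness, and because the argument given in~\cite{GXZL26} for the sampling model needs a repair.

\section{Preliminaries}

\subsection{Notations}

Let $p_i=\frac1n\sum_k kD_i(k)\in[0,1]$ be the normalized mean of $D_i$, and let $z_+=\max\{z,0\}$. In $\E$ and $\Pr$, the indices $i$ and $j$ are independent and uniform in $[m]$. Define
\[
a_{ij}=\sqrt{(1-p_i)p_j},\qquad
b_{ij}=\sqrt{p_i(1-p_j)},\qquad
\Delta_{ij}=a_{ij}-\sqrt{\gamma+b_{ij}^2}\ \le 1 .
\]
If two independent coins show $1$ with probabilities $p_i$ and $p_j$, then the outcomes $01$ and $10$ have probabilities $a_{ij}^2$ and $b_{ij}^2$.

\subsection{Testing Similar Means}

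To repair a collection, we raise its low means and lower its high means. As in~\cite{LRR14}, we do this by moving mass to the ends of the domain, and we place the target interval so that the two costs balance. The new observation is that the \emph{product} of the two costs is controlled by $\Delta_{ij}$.

\begin{lemma}[Pair inequality]\label{lem:pair}
If $\mathcal D$ has $\gamma$-similar means, then $\Delta_{ij}\le0$ for all $i,j$. If $\mathcal D$ is $\epsilon$-far from having $\gamma$-similar means, then $\E\,(\Delta_{ij})_+^2>\epsilon^2/16$.
\end{lemma}

\begin{proof}
For a pair $i,j$, write $a=a_{ij}$ and $c=(\gamma+b_{ij}^2)^{1/2}$. Then $\Delta_{ij}=a-c$ and $a^2-c^2=p_j-p_i-\gamma$, which gives the first claim.

For $x\in[0,1-\gamma]$, define numbers in $[0,1]$ by
\[
u_i=\frac{(x-p_i)_+}{1-p_i},\qquad v_i=\frac{(p_i-x-\gamma)_+}{p_i},
\]
with $0/0=0$. They are continuous in $x$. All $u_i$ vanish at $x=0$ and all $v_i$ vanish at $x=1-\gamma$, so we can fix $x$ with $\E u_i=\E v_i=:\lambda$.

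If $p_i<x$, move a fraction $u_i$ of the mass at every point of $D_i$ to $n$. The normalized mean becomes $p_i+u_i(1-p_i)=x$. If $p_i>x+\gamma$, move a fraction $v_i$ to $0$ instead, which gives $(1-v_i)p_i=x+\gamma$. The new collection has $\gamma$-similar means, and $D_i$ has changed by at most $2(u_i+v_i)$ in $\ell_1$ distance. If $\mathcal D$ is $\epsilon$-far, it follows that $4\lambda>\epsilon$.

Whenever $u_iv_j>0$, we have $p_j-p_i>\gamma$, so $a>c$. The AM--GM inequality then gives
\begin{equation}\label{eq:key}
\sqrt{u_iv_j}=\frac{\sqrt{(x-p_i)(p_j-x-\gamma)}}{a}
\le\frac{p_j-p_i-\gamma}{2a}
=\frac{a+c}{2a}\,(a-c)\le\Delta_{ij}.
\end{equation}
Since $i$ and $j$ are independent, $\E\,(\Delta_{ij})_+^2\ge\E\,u_iv_j=\lambda^2>\epsilon^2/16$.
\end{proof}

\subsection{Quantum Subroutines}

We use amplitude estimation in the form that approximates the square root of a probability.

\begin{lemma}[Quantum amplitude estimation, Theorem 12 in~\cite{BHMT02}]\label{lem:qae}
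Let $U$ be a unitary, let $S$ be an event for a standard-basis measurement of $U\ket{\vec0}$, and let $a\ge0$ be the square root of its probability. For $\eta,\delta\in(0,1)$, there is a circuit $\QAE(U,S,\eta,\delta)$ that uses $O(\eta^{-1}\log(2/\delta))$ controlled applications of $U$ and $U^\dagger$ and outputs $\tilde a$ with $\Pr[|\tilde a-a|>\eta]\le\delta$.
\end{lemma}

The cited theorem is phrased for $a^2$: with $O(1/h)$ applications it gives $\tilde a\ge0$ such that $|\tilde a^2-a^2|\le2ha+h^2$ with probability at least $8/\pi^2$. This forces $|\tilde a-a|\le3h$, since otherwise $|\tilde a^2-a^2|>3h(\tilde a+a)\ge2ha+h^2$. To get the form above, take $h=\eta/3$ and the median of $O(\log(2/\delta))$ runs.

\section{Results for Quantum Query Access Model}

We now turn the pair inequality into a tester, and then recall why its cost is optimal up to logarithmic factors.

\subsection{Upper Bound}\label{sec:upA}

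\textbf{Why the means suffice.}
Halving the mean of a point mass at $k>0$ costs $\ell_1$ distance $1$, however small $k/n$ is. The denominators of $u_i$ and $v_j$ account for this effect, and in~\eqref{eq:key} they are absorbed by passing from probabilities to their square roots. Square roots of probabilities are exactly what Lemma~\ref{lem:qae} estimates.

\medskip
\noindent\textbf{Comparing two coins.}
We use the standard encoding of a bounded mean in a qubit (see~\cite{Mon15}). Let $C_i$ write $i$ into a fresh register, apply $O_A$, and, controlled on the sampled value $k$, rotate a fresh qubit to $\sqrt{1-k/n}\ket0+\sqrt{k/n}\ket1$. This qubit, the \emph{coin}, shows $1$ with probability $p_i$. The tester accesses $\mathcal D$ only through these coins.

\begin{algorithm}[H]
\caption{$\Compare(\beta,\delta)$}\label{alg:compare}
\begin{algorithmic}[1]
\STATE Choose $i,j\in[m]$ independently and uniformly.
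\STATE $\tilde a\gets\QAE(C_i\otimes C_j,\text{ the coins show }01,\ \beta/4,\ \delta/2)$.
\STATE $\tilde b\gets\QAE(C_i\otimes C_j,\text{ the coins show }10,\ \beta/4,\ \delta/2)$.
\STATE \textbf{Return} $1$ if $\tilde a-(\gamma+\tilde b^2)^{1/2}>\beta/2$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:compare}
For $\beta,\delta\in(0,1)$, Algorithm~\ref{alg:compare} makes $O(\beta^{-1}\log(2/\delta))$ queries. Given $i$ and $j$, it returns $1$ with probability at most $\delta$ if $\Delta_{ij}\le0$, and with probability at least $1-\delta$ if $\Delta_{ij}>\beta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:qae} gives the query bound, and shows that with probability at least $1-\delta$ the estimates $\tilde a,\tilde b$ are within $\beta/4$ of $a_{ij},b_{ij}$. Since $b\mapsto(\gamma+b^2)^{1/2}$ is $1$-Lipschitz, the quantity tested in Step~4 is then within $\beta/2$ of $\Delta_{ij}$.
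\end{proof}

\noindent\textbf{Description of the main algorithm.}
The tester estimates how often $\Compare$ returns $1$ at each precision $\beta=2^{-q}$. For this we run $\Compare$ as a unitary: we hold $(i,j)$ in uniform superposition in a register used only as a control, and defer all measurements. This changes neither its output distribution nor its number of queries.

\begin{algorithm}[H]
\caption{Testing $\gamma$-similar means with distance parameter $\epsilon$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $r\gets\lceil\log_2(16/\epsilon)\rceil$.
\FOR{$q=1$ to $r$}
\STATE $\tau_q\gets2^{q-r}/\sqrt r$.
\STATE $s_q\gets\QAE\bigl(\Compare(2^{-q},\tau_q^2/16),\text{ the output is }1,\ \tau_q/4,\ 1/(3r)\bigr)$.
\ENDFOR
\STATE \textbf{Accept} if $s_q\le\tau_q/2$ for every $q$. Otherwise \textbf{reject}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $m,n\ge1$ and $\gamma,\epsilon\in(0,1)$, Algorithm~\ref{alg:main} tests $\gamma$-similar means with success probability at least $2/3$ and makes $\tilde O(1/\epsilon)$ queries to $O_A$.
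\end{theorem}

\begin{proof}
\textbf{Correctness.}
Let $w_q$ be the probability that $\Compare(2^{-q},\tau_q^2/16)$ returns $1$. With probability at least $2/3$, we have $|s_q-\sqrt{w_q}|\le\tau_q/4$ for all $q$. We show that the answer is then correct.

If $\mathcal D$ has $\gamma$-similar means, Lemmas~\ref{lem:pair} and~\ref{lem:compare} give $w_q\le\tau_q^2/16$. Hence $s_q\le\tau_q/2$ for all $q$, and the algorithm accepts.

Conversely, suppose that the algorithm accepts. Then $\sqrt{w_q}\le\tau_q$ for all $q$. Since $\tau_q^2/16\le1/2$, Lemma~\ref{lem:compare} gives $\Pr[\Delta_{ij}>2^{-q}]\le2w_q\le2\tau_q^2$. Each $\Delta_{ij}$ is either at most $2^{-r}$ or lies in $(2^{-q},2^{1-q}]$ for some $q\in[r]$. Therefore
\[
\E\,(\Delta_{ij})_+^2\le4^{-r}+\sum_{q=1}^r4^{1-q}\cdot2\tau_q^2=9\cdot4^{-r}<\frac{\epsilon^2}{16}.
\]
By Lemma~\ref{lem:pair}, $\mathcal D$ is not $\epsilon$-far.

\textbf{Complexity.}
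Round $q$ runs $\Compare$ or its inverse $O(\tau_q^{-1}\log r)$ times, and each run makes $O(2^qr)$ queries. Since $2^q/\tau_q=2^r\sqrt r$, the total is
\[
O\bigl(2^rr^{5/2}\log r\bigr)=\tilde O(1/\epsilon).\qedhere
\]
\end{proof}

Nothing is lost in the logarithmic factors. Our count is $O(\epsilon^{-1}\log^{5/2}(1/\epsilon)\log\log(1/\epsilon))$ as $\epsilon\to0$, while the sum in~\cite[Eq.~(6)]{GXZL26} is of order $\epsilon^{-1}\log^3(1/\epsilon)$.

\subsection{Lower Bound}

Both lower bounds use distributions supported on $\{0,n\}$, so a collection is specified by the numbers $p_i=D_i(n)$. The following observation certifies that a collection is far.

\begin{lemma}\label{lem:far}
Let $\alpha,\eta>0$. Suppose that at least $\alpha m$ indices have $p_i\le\frac{1-\gamma}2-\eta$ and at least $\alpha m$ have $p_i\ge\frac{1+\gamma}2+\eta$. Then $\mathcal D$ is $\epsilon$-far for every $\epsilon<4\alpha\eta$.
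\end{lemma}

\begin{proof}
Form at least $\alpha m$ disjoint pairs with one index of each kind. Any repair moves the two normalized means of a pair by at least $2\eta$ in total, and moving a normalized mean by $z$ costs at least $2z$ in $\ell_1$ distance.
\end{proof}

\begin{theorem}\label{thm:lowA}
For $m\ge2$, $\gamma\le1/2$ and $\epsilon\le1/8$, every tester for $\gamma$-similar means makes $\Omega(1/\epsilon)$ queries to $O_A$.
\end{theorem}

\begin{proof}
We use the hybrid argument~\cite{BBBV97}. The collection $p_i^\circ=(1+(-1)^i\gamma)/2$ has $\gamma$-similar means. The collection $p_i^\circ+(-1)^i\epsilon$ is $\epsilon$-far, by Lemma~\ref{lem:far} with $\alpha=1/3$ and $\eta=\epsilon$. In either case let $O_A$, controlled on $i$, rotate $\ket0\ket0$ towards $\ket n\ket n$ by the angle $\arcsin\sqrt{p_i}$. All $p_i$ lie in $[1/8,7/8]$, so the two oracles differ by $O(\epsilon)$ in operator norm. After $T$ queries the two states of the tester differ by $O(T\epsilon)$, and this must be $\Omega(1)$.
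\end{proof}

\section{Results for Quantum Sampling Access Model}

In this model the tester cannot choose the index. Amplitude amplification restores that choice at the price of a factor $O(\sqrt m)$.

\subsection{Upper Bound}

The next lemma is the reduction in~\cite[Lemma 4.1]{GXZL26}. We write out the exact amplification~\cite{BHMT02} behind it, to make clear that it works on a superposition of indices.

\begin{lemma}\label{lem:sim}
An oracle satisfying Definition~\ref{def:A} can be implemented exactly with $O(\sqrt m)$ queries to $O_B$.
\end{lemma}

\begin{proof}
Put $t=\lceil\sqrt m\rceil$ and $\theta=\pi/(4t+2)$, so that $\sqrt m\sin\theta\le1$. Let $B$ apply $O_B$ and prepare an extra qubit with amplitude $\sqrt m\sin\theta$ on $\ket1$. Let $P_i$ project onto index $i$ and extra qubit $1$. Then $P_iB\ket{\vec0}=\sin\theta\ket i\ket{\Psi_i}\ket1$. The Grover iterate
\[
G_i=B\bigl(2\ket{\vec0}\!\bra{\vec0}-I\bigr)B^\dagger(I-2P_i)
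\]
rotates $B\ket{\vec0}$ towards this vector by $2\theta$. As $(2t+1)\theta=\pi/2$, we get $G_i^tB\ket{\vec0}=\ket i\ket{\Psi_i}\ket1$. Only $P_i$ depends on $i$, and it uses no queries. Controlling it on an input register gives a single unitary that makes $2t+1$ queries and maps $\ket i\ket{\vec0}$ to $\ket i\ket i\ket{\Psi_i}\ket1$ for every $i$. Absorb the second $\ket i$ and the last qubit into $\ket{\varphi_{i,k}}$.
\end{proof}

\begin{theorem}\label{thm:upB}
For all $m,n\ge1$ and $\gamma,\epsilon\in(0,1)$, one can test $\gamma$-similar means with success probability at least $2/3$ using $\tilde O(\sqrt m/\epsilon)$ queries to $O_B$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to the oracle of Lemma~\ref{lem:sim}.
\end{proof}

\subsection{Lower Bound}

In the proof of~\cite[Theorem 4.4]{GXZL26}, the collection said to be far consists of identical distributions, so it in fact has similar means. A recent report~\cite[Section 10.18.5]{Sen26} also notes a possible gap there, and announces a lower bound by moment matching on coins. We recover the stated bound from two classical techniques, moment matching (used for this problem in~\cite{LRR14}) and Paninski's random perturbation~\cite{Pan08}, together with the following lifting theorem.

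\begin{lemma}[Theorem 1.5 in~\cite{TWZ25}, as formulated in Section 2.1 of~\cite{CWZ25}]\label{lem:lift}
Consider a promise problem about a distribution $Q$ on a finite set. Suppose that it can be solved with probability $2/3$ by $T$ queries to an arbitrary unitary preparing $\sum_x\sqrt{Q(x)}\ket x\ket{\psi_x}$, where the $\ket{\psi_x}$ are orthonormal. Then it can be solved with probability $2/3$ from $O(T^2)$ independent samples of $Q$.
\end{lemma}

\begin{theorem}\label{thm:lowB}
Let $0<\gamma\le1/2$ and $\epsilon<\gamma^2/4$, and let $m$ be sufficiently large in terms of $\gamma$. Every tester for $\gamma$-similar means makes $\Omega(m^{1/3}+m^{1/4}/\epsilon)$ queries to $O_B$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lift} with $Q(i,k)=D_i(k)/m$, it is enough to show that a classical tester needs $s=\Omega(m^{2/3}+\sqrt m/\epsilon^2)$ samples $(i,k)$. For each term we give two random collections, the first always having $\gamma$-similar means and the second being $\epsilon$-far with probability at least $9/10$. The two laws of the $s$ samples must then have total variation distance at least $1/5$.

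For the first term, draw the $p_i$ independently. In the first collection, $p_i$ is uniform on $\{(1\pm\gamma)/2\}$. In the second, it is $0$ or $1$ with probability $\gamma^2/2$ each, and $1/2$ otherwise. For large $m$, Lemma~\ref{lem:far} applies to the second collection with $\alpha=\gamma^2/4$ and $\eta=1/4$, with probability at least $9/10$. Both laws of $p_i$ have mean $1/2$ and variance $\gamma^2/4$. Given a sequence of indices in which none occurs three times, the sampled values therefore have the same law in both cases. The total variation distance is thus at most $s^3/m^2$, so $s=\Omega(m^{2/3})$.

For the second term, compare $p_i^\circ=(1+(-1)^i\gamma)/2$ with $p_i^\circ+2\epsilon z_i$, where the $z_i$ are independent uniform signs. For large $m$, Lemma~\ref{lem:far} applies to the latter with $\alpha=1/5$ and $\eta=2\epsilon$, with probability at least $9/10$. Let $z'$ be an independent copy of $z$, and put $\kappa=16\epsilon^2/(1-\gamma^2)<1$. The $\chi^2$ divergence of the second law of the samples from the first satisfies
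\[
1+\chi^2=\E_{z,z'}\Bigl(1+\frac\kappa m\sum_{i=1}^m z_iz_i'\Bigr)^s
\le\cosh(s\kappa/m)^m\le\exp\Bigl(\frac{s^2\kappa^2}{2m}\Bigr).
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}$, so $s=\Omega(\sqrt m/\epsilon^2)$.
\end{proof}

\section{Conclusions}

The quantum speedup for testing similar means needs only one coin per distribution. After the costs of raising and lowering means are balanced, the AM--GM inequality bounds their product by a quantity that amplitude estimation measures directly.

The argument does not decide whether the logarithmic factors in Theorem~\ref{thm:main} are necessary. It would also be interesting to know whether other properties of collections admit a pair inequality like Lemma~\ref{lem:pair}.

\end{document}
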